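\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,algorithm,algpseudocode}
\usepackage[margin=1.1in]{geometry}

\newcommand{\cB}{\mathcal{B}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\mlw}{\mathrm{MLW}}
\newcommand{\opt}{\mathrm{OPT}}

\begin{document}
\title{The Price of Profitability in Exchange Markets with Many Goods}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
In an exchange market the goods belong to the traders, so a manager who reallocates them must pay the sellers out of what she collects from the buyers. We ask how much welfare this costs when there are many goods. Agents have public budgets and public endowments of $m\ge2$ divisible goods, and goods may be discarded. Valuations are private, monotone, concave and homogeneous of degree one, so goods can be complements. For an integer $k\ge2$, we call the market \emph{$k$-thick} if nobody initially owns more than a $1/k$ share of any good.

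We prove that the best approximation ratio for market liquid welfare among truthful, individually rational and profitable (no-deficit) direct mechanisms is $m^{\Theta(1/k)}\cdot\Theta(\log m)$, however many agents there are. For every fixed $\eps>0$, a prior-free, universally truthful mechanism has ratio $O(m^{(2+\eps)/(k-1)}\log m)$. When the roles of buyers and sellers are known, a deterministic mechanism has ratio $O(m^{(1+\eps)/k}\log m)$. We also prove a lower bound of $\Omega(m^{(1-\eps)/k}\log m)$, which holds even with known roles, known independent priors, Bayesian incentives and budget balance in expectation. The exact constant in the exponent remains open when agents can both buy and sell, and we do not claim polynomial running time.
\end{abstract}

\section{Introduction}

A carrier that needs spectrum in every region, or a job that needs processors, memory and bandwidth together, must assemble several resources from their present owners. The manager of such a market has no goods of her own. Whatever she gives to one agent she must first buy from another, who knows its worth and is free to refuse. Unless somebody subsidizes the market, the buyers have to cover the bill.

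Zheng, Cheng, Xu and Deng~\cite{ZCXD} study this problem for one divisible good and agents with linear valuations and budgets. They measure an outcome by its \emph{market liquid welfare}, and call a market \emph{profitable} if it never needs a subsidy. They give two truthful mechanisms with constant ratios. One is profitable but needs a large market assumption, which among other things excludes monopolistic sellers. The other works in every market but may lose money. They ask whether truthfulness, profitability and a constant ratio can be had together in general. For direct mechanisms and one good without budgets, the answer depends on ownership. Blumrosen and Dobzinski~\cite{BD} obtain a constant ratio when nobody owns more than a third of the good, and point out that no constant is possible when one agent owns all of it.

These results suggest that a little competition among the owners of each good is all that a profitable market needs. We show that this is false when there are many goods. We determine how much competition is needed, and what is lost even when competition among owners is unlimited.

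\subsection{Our Contributions}

We extend the model of~\cite{ZCXD} to $m$ goods. Endowments and budgets are public. Valuations are private, monotone, concave and homogeneous of degree one. For one good these are exactly the linear valuations of~\cite{ZCXD}, and for several goods they include the linear, Leontief, Cobb--Douglas and CES families. We use direct mechanisms with voluntary participation and free disposal, rather than the two-stage game of~\cite{ZCXD}. A market is \emph{$k$-thick} if no agent owns more than $1/k$ of any good. It is \emph{two-sided} if the agents are publicly divided into sellers and buyers who own nothing.

Let $\rho(m,k)$ be the best ratio that truthful, individually rational and profitable mechanisms can guarantee on all $k$-thick markets with $m$ goods, and let $H_m=1+\frac12+\dots+\frac1m$. Our results imply that, for all integers $m\ge1$ and $k\ge2$,
\begin{equation}\label{eq:main}
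\Omega\big(m^{1/(2k)}H_m\big)\ \le\ \rho(m,k)\ \le\ O\big(m^{5/k}H_m\big),
\end{equation}
with absolute constants. Thus, as $m$ grows, the ratio is $m^{o(1)}$ if and only if $k\to\infty$. It is $\Theta(\log m)$ if and only if $k=\Omega(\log m)$, and no thickness makes it constant. In more detail, fix $\eps\in(0,1)$.

\begin{itemize}
\item We give a prior-free, universally truthful mechanism with ratio $O(m^{(2+\eps)/(k-1)}H_m)$ (Theorem~\ref{thm:general}). Individual rationality, the budgets and profitability hold in every execution. To our knowledge, this is the first worst-case welfare guarantee under these requirements for many goods that may be complements. For two-sided markets the mechanism is deterministic and has ratio $O(m^{(1+\eps)/k}H_m)$ (Theorem~\ref{thm:two}). Without budgets, both bounds extend to all monotone concave valuations, with $H_m$ replaced by $H_n$ for $n$ agents (Theorem~\ref{thm:concave}).
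\smallskip
\item We prove a lower bound of $\Omega(m^{(1-\eps)/k}H_m)$ (Theorem~\ref{thm:lower}). It holds in two-sided markets without budgets, even for Bayesian mechanisms that know the prior and break even only in expectation. So $1/k$ is the exact exponent for two-sided markets, and priors do not improve it. For general markets the exponent lies between $1/k$ and $2/(k-1)$, and we do not close this gap.
\smallskip
\item We show that a moderate subsidy does not help. For fixed $k$, a constant ratio can require a subsidy of $\Omega(m^{(1-\eps)/k})$ times the entire optimal welfare (Theorem~\ref{thm:subsidy}).
\end{itemize}

The two factors have different causes. The polynomial factor comes from \emph{holdout}. About $km^{1/k}$ sellers can own $m$ goods in such a way that any $k$ of them corner one. A buyer who needs every good must then deal with almost every seller, and truthfulness makes the cheap sellers as costly as the expensive ones. The logarithm comes from \emph{free riding}. Buying a seller out releases many goods at once. If these go to different buyers, the purchase is a public good for them.

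Our mechanism has one step for each cause. The first step lets some sellers keep their goods, choosing them to maximize the ratio of their total value to an exponential potential. They alone determine the price that the buyers face. The second step shares this price among the buyers through a concave program with a harmonic norm as its cost term.

\subsection{Related Work}

\subsubsection*{Exchange Markets.}
Efficient trade without a subsidy is impossible already for one buyer and one seller~\cite{MS}, and without prior information so is any bounded approximation~\cite{DFLLR}. The work closest to ours is~\cite{BD}. Besides the single-good result above, it gives a logarithmic approximation for subadditive combinatorial exchanges when the median value of each endowment is known. It also asks for impossibility results. We borrow its idea of assigning the roles of buyer and seller at random. Segal-Halevi, Hassidim and Aumann~\cite{SHA} give a prior-free mechanism for several goods with gross-substitute valuations, which is nearly efficient when the markets for all goods grow at similar rates. Bergemann et al.~\cite{BCWWX} show that Bayesian mechanisms can obtain half of the optimal gains from trade in the multidimensional markets they consider. By Theorem~\ref{thm:lower}, no constant survives the complementarities allowed here.

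\subsubsection*{Procurement and Cost Sharing.}
Holdout among many necessary sellers is classical~\cite{MP,KW}. For $k=2$, our procurement problem includes buying a vertex cover, whose overpayment is studied in~\cite{EGG,KSM,CEGP} against benchmarks different from ours. Exponential potentials give $m^{\Theta(1/k)}$-type bounds in auctions with $k$ copies of each item~\cite{BGN}, and we use such a potential on the selling side. A fixed cost can be recovered by subtracting a harmonic term from the VCG objective~\cite{BD}. Dobzinski and Ovadia~\cite{DO} generalize this through the Hart--Mas-Colell potential, with a loss of $O(H_n)$. Our harmonic norm is a convex analogue. It makes the loss depend on the number of goods, and its convexity lets us handle budgets. The logarithmic part of our lower bound adapts the equal-revenue argument for excludable public goods~\cite{DMRS}.

\subsubsection*{Budgets.}
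Liquid welfare was introduced by Dobzinski and Paes Leme~\cite{DPL}, studied for several items in~\cite{LX}, and adapted to exchange in~\cite{ZCXD}. To respect budgets we adapt the partial allocation mechanism of Cole, Gkatzelis and Goel~\cite{CGG}, which charges an agent by discarding part of her bundle. We apply it to goods and money together.

\subsection{Paper Organization}
Section~\ref{sec:model} defines the model. Section~\ref{sec:supply} shows how to buy a stock of goods truthfully, and Section~\ref{sec:mech} builds the mechanisms on it. Section~\ref{sec:lower} proves the lower bounds, and Section~\ref{sec:con} concludes. Deferred proofs are in the appendices.

\section{Model}\label{sec:model}

There are $n$ agents and $m$ divisible goods, with one unit of each good. Agent $i$ has a public endowment $\Gamma_i\in[0,1]^m$, where $\sum_i\Gamma_i=\one$, and a public budget $B_i\in(0,\infty]$. Her private valuation $v_i:\R_+^m\to\R_+$ is continuous, nondecreasing and concave, and satisfies $v_i(tx)=tv_i(x)$ for $t\ge0$. We write $c_i=v_i(\Gamma_i)$, $c(T)=\sum_{i\in T}c_i$ and $C=\sum_ic_i$. Vector inequalities and the product $\circ$ are coordinatewise. We abbreviate $T\cup\{i\}$ and $T\setminus\{i\}$ to $T+i$ and $T-i$.

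\subsubsection*{Agent Utility.}
A mechanism maps reported valuations to final bundles $x_i\ge0$ with $\sum_ix_i\le\one$, and to payments $p_i\in\R$. A negative payment is money received. The utility of agent $i$ is $v_i(x_i)-c_i-p_i$ if $p_i\le B_i$, and $-\infty$ otherwise.

\begin{definition}[Admissible Mechanism]
A deterministic mechanism is \emph{truthful} if reporting $v_i$ maximizes the utility of agent $i$ whatever the others report, and \emph{individually rational} if that utility is nonnegative. It is \emph{profitable} if always $\sum_ip_i\ge0$. A mechanism is \emph{admissible} if it is a distribution, independent of the reports, over deterministic mechanisms with these three properties.
\end{definition}

\begin{definition}[Market Liquid Welfare]
The market liquid welfare of an allocation is
\[
\mlw(x)=\sum_i\min\{v_i(x_i),\,c_i+B_i\},
\]
and $\opt$ is its maximum over feasible allocations. A mechanism has \emph{ratio} $\rho\ge1$ if $\E[\mlw(x)]\ge\opt/\rho$ for every valuation profile.
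\end{definition}

For $m=1$ this is the objective of~\cite{ZCXD}, written in terms of final holdings. With infinite budgets it is ordinary social welfare.

\begin{definition}[Thick and Two-Sided Markets]
A market is \emph{$k$-thick} if $\Gamma_{ij}\le1/k$ for every agent $i$ and good $j$. It is \emph{two-sided} if the agents are publicly partitioned into buyers, who have $\Gamma_i=0$, and sellers, for whom feasibility also requires $x_i\le\Gamma_i$.
\end{definition}

Throughout, $k\ge2$ is an integer. We will use the fact that voluntary, self-financed trade cannot reduce welfare.

\begin{lemma}\label{lem:floor}
Every outcome of an admissible mechanism under truthful reports has $\mlw(x)\ge C$.
\end{lemma}
\begin{proof}
Individual rationality gives $v_i(x_i)\ge c_i+p_i$ and $B_i\ge p_i$. Hence $\mlw(x)\ge C+\sum_ip_i\ge C$.\qed
\end{proof}

\section{Market Supply Price}\label{sec:supply}

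Fix a $k$-thick market and a partition of the agents into buyers $\cB$ and sellers $\cS$. The buyers may own goods. In this section we buy a stock of goods from the sellers, using only their reported numbers $c_i$. The total price should be comparable to $C$, although we have no advance estimate of $C$. Moreover, no seller who contributes to the stock should be able to influence what the buyers are asked to pay.

Take parameters $\delta\in(0,1/10]$ and $a\ge1/\delta$, and let $d=\lceil\delta k\rceil$. Put $g_{ij}=k\Gamma_{ij}\in[0,1]$, and for a set $T$ of agents define
\[
\ell_j(T)=\sum_{i\in T}g_{ij},\qquad \Phi(T)=\sum_{j=1}^m a^{\ell_j(T)}.
\]
The potential $\Phi(T)$ is large when $T$ comes close to cornering some good. Choose the set of \emph{keepers}
\begin{equation}\label{eq:keep}
L\in\arg\max_{T\subseteq\cS}\ \frac{c(T)}{\Phi(\cB\cup T)^{1/d}},
\end{equation}
breaking ties by a fixed order that lists smaller sets first. The other sellers are \emph{suppliers}. Define the \emph{stock} $Q$ and the \emph{market supply price} $K$ by
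\begin{equation}\label{eq:QK}
Q=\sum_{i\in\cS\setminus L}\Gamma_i,\qquad K=\frac a\delta\,c(L).
\end{equation}

\begin{lemma}[Thresholds]\label{lem:threshold}
Each seller $i$ has a threshold $t_i\ge0$, independent of her report, such that she is a supplier if $c_i<t_i$ and a keeper if $c_i>t_i$. All reports that make her a supplier give the same $L$, $Q$ and $K$. Moreover, $\sum_{i\in\cS\setminus L}t_i\le K$.
\end{lemma}
\begin{proof}
The number $c_i$ affects only the scores in~\eqref{eq:keep} of sets containing $i$, and these increase without bound as $c_i$ grows. If $c_i=0$, removing $i$ from a set does not lower its score, so $i\notin L$. This gives the threshold. Whenever $i\notin L$, the set $L$ is the best one that avoids $i$, and neither this set nor $c(L)$ depends on $c_i$.

Let $T=\cB\cup L$ and let $i$ be a supplier. The set $L$ scores at least as much as $L+i$ at $c_i=0$ and at every $c_i<t_i$. Therefore
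\[
t_i\le c(L)\left[\left(\frac{\Phi(T+i)}{\Phi(T)}\right)^{1/d}-1\right]
\le\frac{c(L)}{d\,\Phi(T)}\sum_ja^{\ell_j(T)}(a^{g_{ij}}-1).
\]
Now use $a^g-1\le ag$ for $g\in[0,1]$, and $\sum_ig_{ij}=k$. Summing over the suppliers gives $\sum_{i\in\cS\setminus L}t_i\le akc(L)/d\le K$.\qed
\end{proof}

Comparing $L$ with larger sets bounded the payments. Comparing it with smaller sets bounds the keepers' holdings.

\begin{lemma}[No Corner]\label{lem:corner}
For every good $j$,
\[
\ell_j(L)\le3\delta k+1\qquad\text{or}\qquad \ell_j(\cB\cup L)\le3\delta k+\log_a\big(\Phi(\cB)/\delta\big).
\]
\end{lemma}
\begin{proof}
If $c(L)=0$ then $L=\emptyset$ by the tie-breaking rule, and the first bound holds. Otherwise let $T=\cB\cup L$. For $i\in L$, comparing $L$ with $L-i$ gives
\[
\frac{\Phi(T-i)}{\Phi(T)}\ge\Big(1-\frac{c_i}{c(L)}\Big)^d\ge1-\frac{d\,c_i}{c(L)}.
\]
Hence $\sum_{i\in L}(\Phi(T)-\Phi(T-i))\le d\,\Phi(T)$. With $h_j=\sum_{i\in L}(1-a^{-g_{ij}})$, this reads
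\begin{equation}\label{eq:balance}
\sum_ja^{\ell_j(T)}(h_j-d)\le0.
\end{equation}
Since $1-a^{-g}$ is concave on $[0,1]$, we have $h_j\ge(1-1/a)\ell_j(L)\ge(1-\delta)\ell_j(L)$.

We claim that every good satisfies
\begin{equation}\label{eq:negative}
a^{\ell_j(L)}(d-h_j)\le d\,a^{3(d-1)}.
\end{equation}
If $d=1$, this follows from $1-h_j\le\prod_{i\in L}a^{-g_{ij}}=a^{-\ell_j(L)}$. If $d\ge2$, we may assume $h_j<d$, and then $\ell_j(L)\le d/(1-\delta)\le3(d-1)$. This proves the claim.

Fix $j$ and apply~\eqref{eq:negative} to all the other terms of~\eqref{eq:balance}. As $d-1<\delta k$, we obtain
\[
a^{\ell_j(T)}(h_j-d)\le d\,a^{3\delta k}\,\Phi(\cB).
\]
If $h_j\ge(1+\delta)d$, this gives the second bound. Otherwise
\[
\ell_j(L)\le\frac{1+\delta}{1-\delta}\,d\le(1+3\delta)(1+\delta k)\le1+3\delta k,
\]
where the last step uses $k\ge2$ and $\delta\le1/10$.\qed
\end{proof}

\section{Approximating Market Liquid Welfare on Thick Markets}\label{sec:mech}

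This section proves the two upper bounds. The hidden constants depend only on $\eps$.

\begin{theorem}\label{thm:general}
For every $\eps>0$, every $k$-thick market with $m$ goods has an admissible mechanism with ratio $O(m^{(2+\eps)/(k-1)}H_m)$.
\end{theorem}

\begin{theorem}\label{thm:two}
For every $\eps>0$, every $k$-thick two-sided market with $m$ goods has a deterministic admissible mechanism with ratio $O(m^{(1+\eps)/k}H_m)$.
\end{theorem}

\subsection{Mechanism Design}

It remains to sell the stock. Let $y_{ij}$ be the fraction of the stock of good $j$ assigned to buyer $i$, and let $z=\sum_{i\in\cB}y_i$. Call $y\ge0$ \emph{feasible} if $z\le\one$. To deliver $y$, it suffices to buy a fraction $s=\|z\|_\infty$ of every supplier's endowment, which costs at most $sK$.

A VCG auction with production cost $K\|z\|_\infty$ need not recover this amount. For example, if two buyers take the whole stock of two different goods, neither has a positive marginal cost. We use instead the \emph{harmonic norm}
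\[
\|z\|_H=\sum_{j=1}^m\frac{z_{(j)}}{j},\qquad\text{where }z_{(1)}\ge\dots\ge z_{(m)}\text{ are the coordinates of }z.
\]
Its marginals always cover the true cost. The proof is in Appendix~\ref{app:norm}.

\begin{lemma}[Harmonic Norm]\label{lem:norm}
On $[0,1]^m$, the function $\|\cdot\|_H$ is convex, nondecreasing and between $0$ and $H_m$. For every feasible $y$,
\[
\sum_{i\in\cB}\big(\|z\|_H-\|z-y_i\|_H\big)\ge\|z\|_\infty.
\]
\end{lemma}

To account for budgets, define the concave functions
\begin{equation}\label{eq:F}
f_i(y_i)=B_i\ln\frac{B_i+v_i(\Gamma_i+Q\circ y_i)}{B_i+c_i},\qquad
F(y)=\sum_{i\in\cB}f_i(y_i)-2K\|z\|_H.
\end{equation}
Let $F_{-i}(y)=F(y)-f_i(y_i)$, and let $W_{-i}$ be the maximum of $F_{-i}$ over feasible $y$ with $y_i=0$. Neither depends on the report of buyer $i$. Also $f_i(0)=0$, so $\max F\ge W_{-i}$.

\begin{algorithm}[htb]
\caption{Supply Price Mechanism}\label{alg:main}
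\begin{algorithmic}[1]
\Require A partition $(\cB,\cS)$, parameters $a$ and $\delta$, and the reported valuations.
\Ensure Final bundles $x_i$ and payments $p_i$.
\State Compute $L$, $Q$ and $K$ by~\eqref{eq:keep} and~\eqref{eq:QK}, and the thresholds $t_i$ of Lemma~\ref{lem:threshold}.
\State Choose a feasible $y$ maximizing $F$, by a rule that uses only $Q$, $K$ and the buyers' reports. Set $s\gets\|z\|_\infty$.
\State For each keeper $i$, set $x_i\gets\Gamma_i$ and $p_i\gets0$.
\State For each supplier $i$, set $x_i\gets(1-s)\Gamma_i$ and $p_i\gets-s\,t_i$.
\For{each buyer $i$}
\State $\hat x_i\gets\Gamma_i+Q\circ y_i$,\quad $\tau_i\gets W_{-i}-F_{-i}(y)$,\quad $\alpha_i\gets\exp(-\tau_i/B_i)$.
\State $x_i\gets\alpha_i\hat x_i$,\quad $p_i\gets(1-\alpha_i)B_i$.
\EndFor
\end{algorithmic}
\end{algorithm}

The mechanism is Algorithm~\ref{alg:main}. The number $\tau_i$ is the VCG charge of buyer $i$ for the objective $F$. She settles it by giving up the same fraction $1-\alpha_i$ of her goods and of her money. When $B_i=\infty$, we take the limits of these formulas, which are $f_i(y_i)=v_i(\Gamma_i+Q\circ y_i)-c_i$, $\alpha_i=1$ and $p_i=\tau_i$.

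\subsection{Market Outcomes}

We first bound the charges. The upper bound is where convexity of the cost term is needed.

\begin{lemma}[Bounded Charges]\label{lem:charges}
Every buyer $i$ satisfies $2K(\|z\|_H-\|z-y_i\|_H)\le\tau_i\le B_i$. Consequently, $1/e\le\alpha_i\le1$ and $p_i\ge\tau_i/2$.
\end{lemma}
\begin{proof}
Replacing $y_i$ by $0$ gives a candidate for $W_{-i}$, which proves the lower bound. In particular, $\tau_i\ge0$. The remaining claims are immediate if $B_i=\infty$, so suppose that $B_i$ is finite.

Let $y'$ attain $W_{-i}$, and put $y^t=(1-t)y+ty'$ for $t\in(0,1)$. Concavity gives $F_{-i}(y^t)\ge F_{-i}(y)+t\tau_i$. Since $\Gamma_i+Q\circ y^t_i\ge(1-t)\hat x_i$, we also have $f_i(y_i^t)\ge f_i(y_i)+B_i\ln(1-t)$. As $y$ is optimal, $t\tau_i+B_i\ln(1-t)\le0$. Dividing by $t$ and letting $t\to0$ gives $\tau_i\le B_i$. Finally, $1-e^{-u}\ge u/2$ for $u\in[0,1]$.\qed
\end{proof}

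\begin{lemma}[Admissibility]\label{lem:admissible}
For every fixed partition, Algorithm~\ref{alg:main} returns a feasible allocation and is truthful, individually rational and profitable.
\end{lemma}
\begin{proof}
The suppliers release $sQ$, and the buyers' total holdings grow by at most $Q\circ z\le sQ$. So the allocation is feasible. Every payment satisfies $p_i\le B_i$. By Lemmas~\ref{lem:charges}, \ref{lem:norm} and~\ref{lem:threshold},
\[
\sum_{i\in\cB}p_i\ge K\sum_{i\in\cB}\big(\|z\|_H-\|z-y_i\|_H\big)\ge sK\ge\sum_{i\in\cS\setminus L}s\,t_i,
\]
so the mechanism is profitable.

Consider a seller $i$. By Lemma~\ref{lem:threshold}, all reports that make her a supplier give the same $Q$ and $K$, and hence the same $s$. By homogeneity, they give her utility $s(t_i-c_i)$. All other reports give her utility $0$. The truthful report obtains the larger of the two.

Consider a buyer $i$. Her report does not affect $Q$, $K$, $F_{-i}$ or $W_{-i}$. If it leads the mechanism to choose $y$, then by homogeneity her true utility is
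\[
\alpha_i\big(v_i(\hat x_i)+B_i\big)-(c_i+B_i)=(c_i+B_i)\Big(\exp\frac{F(y)-W_{-i}}{B_i}-1\Big),
\]
where $F$ is evaluated with her true valuation. If $B_i=\infty$, the utility is $F(y)-W_{-i}$. In both cases it increases with $F(y)$, which the truthful report maximizes. It is then nonnegative because $\max F\ge W_{-i}$.\qed
\end{proof}

\subsection{Approximation Ratio}

Fix an optimal allocation $x^*$, and let $w_i=\min\{v_i(x_i^*),B_i\}$. Then
\begin{equation}\label{eq:opt}
\opt\le C+\sum_iw_i.
\end{equation}
In a two-sided market a seller contributes at most $c_i$ to $\opt$, so the sum can be restricted to the buyers. Call a buyer \emph{well supplied} if $\Gamma_i+Q\ge\delta\one$, and let $G$ be the set of well-supplied buyers.

\begin{lemma}[Welfare]\label{lem:welfare}
The outcome of Algorithm~\ref{alg:main} satisfies $\sum_{i\in G}w_i\le3a\delta^{-2}H_m\cdot\mlw(x)$.
\end{lemma}
\begin{proof}
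The choice $y_i^\circ=x_i^*$ for $i\in\cB$ is feasible. Write
\[
v_i^\circ=v_i(\Gamma_i+Q\circ y_i^\circ),\qquad \hat v_i=v_i(\hat x_i),\qquad \lambda_i=\frac{B_i}{B_i+\hat v_i},
\]
with $\lambda_i=1$ if $B_i=\infty$. Move from $y$ to $(1-t)y+ty^\circ$. By concavity, the value of buyer $i$ changes by at least $t(v_i^\circ-\hat v_i)$. By Lemma~\ref{lem:norm}, the norm rises by at most $tH_m$. Since $y$ is optimal, letting $t\to0$ gives
\[
\sum_{i\in\cB}\lambda_i(v_i^\circ-\hat v_i)\le2KH_m.
\]
For finite $B_i$ we have $\min\{v_i^\circ,B_i\}\le\lambda_iv_i^\circ+(1-\lambda_i)B_i=\lambda_i(v_i^\circ+\hat v_i)$, and the inequality between the outer terms also holds for $B_i=\infty$. Moreover, $\lambda_i\hat v_i\le\min\{\hat v_i,B_i\}\le e\min\{v_i(x_i),c_i+B_i\}$, because $\alpha_i\ge1/e$. Hence
\[
\sum_{i\in\cB}\min\{v_i^\circ,B_i\}\le2KH_m+2\sum_{i\in\cB}\lambda_i\hat v_i\le2KH_m+2e\,\mlw(x).
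\]
By Lemma~\ref{lem:floor}, $K\le aC/\delta\le(a/\delta)\mlw(x)$. As $a/\delta\ge100$, the right-hand side is at most $(3aH_m/\delta)\mlw(x)$.

Finally, if $i\in G$ then $\Gamma_i+Q\circ x_i^*\ge(\Gamma_i+Q)\circ x_i^*\ge\delta x_i^*$. Thus $\min\{v_i^\circ,B_i\}\ge\delta w_i$.\qed
\end{proof}

It remains to choose the partition and the parameters so that the buyers are well supplied.

\medskip\noindent\textit{Proof of Theorem~\ref{thm:two}.}
Run Algorithm~\ref{alg:main} on the given partition. Choose $\delta\le1/10$ with $1/(1-4\delta)\le1+\eps$, and set
\[
a=\delta^{-1}(m/\delta)^{1/((1-4\delta)k)}=O(m^{(1+\eps)/k}).
\]
The buyers own nothing, so $\Phi(\cB)=m$. Both $1$ and $\log_a(m/\delta)$ are at most $(1-4\delta)k$. Lemma~\ref{lem:corner} therefore gives $\ell_j(L)\le(1-\delta)k$ for all $j$. Hence $Q\ge\delta\one$ and $G=\cB$. Combining~\eqref{eq:opt} with Lemmas~\ref{lem:floor}, \ref{lem:admissible} and~\ref{lem:welfare} gives an admissible mechanism with ratio $1+3a\delta^{-2}H_m$.\qed

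\medskip\noindent\textit{Proof of Theorem~\ref{thm:general}.}
Choose $\delta\le1/10$ with $2/(1-8\delta)\le2+\eps$, and set
\[
a=\delta^{-1}(2me^k/\delta)^{1/((1-8\delta)(k-1))}.
\]
Since $k/(k-1)\le2$, we have $a^2=O(m^{(2+\eps)/(k-1)})$. Put each agent in $\cB$ independently with probability $1/a$, and run Algorithm~\ref{alg:main}. This mechanism is admissible by Lemma~\ref{lem:admissible}.

Fix an agent $i$. We have
\[
\E[\Phi(\cB-i)]=\sum_j\prod_{i'\ne i}\Big(1+\frac{a^{g_{i'j}}-1}{a}\Big)\le\sum_j\prod_{i'\ne i}e^{g_{i'j}}\le me^k.
\]
The set $\cB-i$ is independent of the event $i\in\cB$. By Markov's inequality, with probability at least $1/(2a)$ we have both $i\in\cB$ and $\Phi(\cB-i)\le2me^k$. Suppose this happens. Then
\[
\Lambda:=\log_a\big(\Phi(\cB-i)/\delta\big)\le(1-8\delta)(k-1)\le(1-4\delta)k-1.
\]
Observe that $\ell_j(\cB-i)\le\Lambda$ for every $j$, and that $\log_a(\Phi(\cB)/\delta)\le\Lambda+1$. In either case of Lemma~\ref{lem:corner}, it follows that
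\[
\ell_j\big((\cB-i)\cup L\big)\le3\delta k+1+\Lambda\le(1-\delta)k.
\]
The rest of good $j$ belongs to agent $i$ and the suppliers, so $i\in G$.

Thus $\Pr[i\in G]\ge1/(2a)$ for every $i$. Taking expectations in Lemma~\ref{lem:welfare}, and using~\eqref{eq:opt} and Lemma~\ref{lem:floor}, gives the ratio $1+6a^2\delta^{-2}H_m$.\qed

\subsubsection*{Beyond Homogeneous Valuations.}
The selection of keepers does not use homogeneity. Without budgets, it can be combined with the harmonic reserve of~\cite{BD}, as we show in Appendix~\ref{app:concave}.

\begin{theorem}\label{thm:concave}
If all budgets are infinite, Theorems~\ref{thm:general} and~\ref{thm:two} hold for all continuous, nondecreasing, concave valuations with $v_i(0)=0$, with $H_m$ replaced by $H_n$.
\end{theorem}

\section{Lower Bounds on Welfare Loss and Unprofitability}\label{sec:lower}

We now give the manager more power. Valuations are drawn independently from distributions that she knows. Call a mechanism \emph{Bayesian} if, for every agent and each of her types, truthful reporting maximizes her expected utility and makes it nonnegative. The expectation is over the other types and the mechanism's coins. Admissible mechanisms are Bayesian, so the following results apply to them. Both hold whether or not the sellers are allowed to acquire goods.

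\begin{theorem}\label{thm:lower}
Fix $\eps\in(0,1)$. For all $m\ge1$ and $k\ge2$, there are a $k$-thick two-sided market with infinite budgets and a product distribution of valuations such that every Bayesian mechanism with $\E[\sum_ip_i]\ge0$ satisfies
\[
\E[\opt]\ge\Omega\big(m^{(1-\eps)/k}H_m\big)\cdot\E[\mlw(x)].
\]
The hidden constant depends only on $\eps$.
\end{theorem}

\begin{theorem}\label{thm:subsidy}
Fix $\eps\in(0,1)$, $k\ge2$ and $R\ge1$. For all sufficiently large $m$, there are a $k$-thick two-sided market with infinite budgets and a product distribution of valuations such that every Bayesian mechanism with $\E[\mlw(x)]\ge\E[\opt]/R$ satisfies
\[
\E\Big[-\sum_ip_i\Big]\ge\Omega\big(m^{(1-\eps)/k}\big)\cdot\E[\opt].
\]
The hidden constant depends only on $\eps$ and $R$.
\end{theorem}

Theorems~\ref{thm:general} and~\ref{thm:lower} with $\eps=1/2$ give~\eqref{eq:main}. We prove Theorem~\ref{thm:lower} here. Theorem~\ref{thm:subsidy} uses the same market and is proved in Appendix~\ref{app:subsidy}.

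\subsection{The Market}

Since $\opt\ge\mlw(x)$ always, we may assume that $m$ exceeds a constant depending on $\eps$. Set
\[
J=\Big\lfloor\frac\eps4\log_2m\Big\rfloor,\quad M=2^J,\quad
N=k\max\Big\{1,\Big\lfloor\frac{m^{(1-\eps/2)/k}}{e}\Big\rfloor\Big\},\quad
\mu=\min\{N,\,2k+8\ln m\}.
\]
Then $k\le\mu\le N\le k\sqrt m$. Since $\ln u\le(2/\eps)u^{\eps/2}$ for $u\ge1$, we also have
\begin{equation}\label{eq:gap}
\frac N\mu\ge\frac{m^{(1-\eps/2)/k}}{2e\,(2+8\ln m^{1/k})}=\Omega\big(m^{(1-\eps)/k}\big).
\end{equation}

There are $N$ sellers and $M^2$ buyers. For every set $T$ of $k$ sellers and every buyer $b$ there is a good $(T,b)$, owned in equal shares by the members of $T$. We have $M^2\le m^{\eps/2}$ and $\binom Nk\le m^{1-\eps/2}$, where the latter follows from $\binom Nk\le(eN/k)^k$ if $N>k$. So this uses at most $m$ goods. Any remaining goods are worthless and are shared equally by the sellers. The market is $k$-thick.

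All valuations are Leontief. Seller $i$ has value $c_iq_i$ and buyer $b$ has value $V_b\xi_b$, where
\[
q_i=k\min_{(T,b):\,i\in T}x_{i,(T,b)},\qquad \xi_b=\min_Tx_{b,(T,b)}.
\]
Let $s=\max_b\xi_b\in[0,1]$. Feasibility for the goods of a buyer attaining this maximum implies
\begin{equation}\label{eq:cover}
\sum_{i\in T}q_i\le k(1-s)\qquad\text{for every set $T$ of $k$ sellers.}
\end{equation}
Each $c_i$ is $1$ with probability $\mu/N$ and $0$ otherwise. Each $V_b$ equals $\lambda Y_b$, where $\lambda=N/(8M^2)$ and $Y_b\in\{1,2,4,\dots,M\}$ satisfies $\Pr[Y_b\ge2^j]=2^{-j}$ for $0\le j\le J$. All these variables are independent.

\subsection{Market Outcomes}

\begin{lemma}[Holdout]\label{lem:holdout}
Under any allocation rule, the sellers' total expected value is at most $2\mu$. A Bayesian mechanism pays the sellers at least $\frac N2\E[s]-\frac Nm$ in expectation. Neither claim depends on the distribution of the buyers' values.
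\end{lemma}
\begin{proof}
Let $A=\{i:c_i=1\}$. If $|A|\ge k$, averaging~\eqref{eq:cover} over the $k$-subsets of $A$ gives $\sum_{i\in A}q_i\le(1-s)|A|$. If $|A|<k$, applying~\eqref{eq:cover} to a superset of $A$ gives $\sum_{i\in A}q_i\le k$. So the sellers' expected value is at most $\mu+k\le2\mu$.

A seller with $c_i=1$ must receive at least $\E[1-q_i\mid c_i=1]$ in expectation. A seller with $c_i=0$ cares only about money and could report $c_i=1$, so she receives at least as much. The total expected payment to the sellers is therefore at least
\[
\sum_i\E[1-q_i\mid c_i=1]=\frac N\mu\,\E\Big[\sum_{i\in A}(1-q_i)\Big].
\]
If $\mu=N$, then $A$ contains every seller and this is at least $N\E[s]$. Otherwise $\mu=2k+8\ln m$. When $|A|\ge\mu/2$, the inner sum is at least $s\mu/2$. When $|A|<\mu/2$, it is at least $-k\ge s\mu/2-\mu$. By the Chernoff bound, the second case has probability at most $e^{-\mu/8}\le1/m$. The claim follows.\qed
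\end{proof}

\begin{lemma}[Free Riding]\label{lem:free}
A Bayesian mechanism collects at most $\frac N4\E[s]+\frac N8(e/4)^M$ from the buyers in expectation.
\end{lemma}
\begin{proof}
Fix a buyer $b$. Let $\bar\xi_j$ and $U_j$ be the expectations of $\xi_b$ and of her utility, given $Y_b=2^j$. Her incentive constraints give $U_0\ge0$ and $U_{j+1}\ge U_j+\lambda2^j\bar\xi_j$. So her expected utility is at least
\[
\sum_{j<J}\Pr[Y_b\ge2^{j+1}]\,\lambda2^j\bar\xi_j=\frac\lambda2\sum_{j<J}\bar\xi_j.
\]
Her expected value is $\frac\lambda2\sum_{j<J}\bar\xi_j+\lambda\bar\xi_J$. Hence her expected payment is at most $\lambda\bar\xi_J$, which equals $\lambda M\,\E[\xi_b\cdot\one\{Y_b=M\}]$.

Let $Z$ be the number of buyers with $Y_b=M$. The expected revenue is at most
\[
\lambda M\,\E[sZ]\le2\lambda M^2\,\E[s]+\lambda M\,\E[\max\{Z-2M,0\}].
\]
The variable $Z$ is binomial with parameters $M^2$ and $1/M$. So the last expectation is at most $\E[2^{Z-2M}]=4^{-M}(1+1/M)^{M^2}\le(e/4)^M$. Substituting $\lambda=N/(8M^2)$ proves the lemma.\qed
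\end{proof}

\subsection{Approximation Ratio}

\noindent\textit{Proof of Theorem~\ref{thm:lower}.}
If the mechanism breaks even in expectation, Lemmas~\ref{lem:holdout} and~\ref{lem:free} give
\[
\E[s]\le\frac4m+\frac12\Big(\frac e4\Big)^M\le\frac5m,
\]
where the last step holds for large $m$ because $M\ge m^{\eps/4}/2$. The buyers' total value is at most $s\lambda M^3=sNM/8$. Since $N\le\mu\sqrt m$ and $M\le\sqrt m$, its expectation is at most $\mu$. Together with Lemma~\ref{lem:holdout}, this gives $\E[\mlw(x)]\le3\mu$.

On the other hand, each buyer $b$ can be given all the goods $(T,b)$. Hence
\[
\E[\opt]\ge M^2\lambda\,\E[Y_b]=\frac N8\Big(1+\frac J2\Big).
\]
The ratio is at least $\frac{N}{\mu}\cdot\frac{J+2}{48}$. Now~\eqref{eq:gap} and $J+2=\Omega(H_m)$ complete the proof.\qed

\section{Conclusion}\label{sec:con}

For concave homogeneous valuations, the price of running a truthful market without a subsidy is $m^{\Theta(1/k)}\cdot\Theta(\log m)$. Competition among owners removes the polynomial factor once $k$ is of order $\log m$, and it never removes the logarithm.

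The main open question is the exact exponent when agents can both buy and sell. Our mechanism loses a factor $a$ by overpaying the suppliers, and another factor $a$ by letting only a sample of the agents buy. Theorem~\ref{thm:lower} shows that a loss of the first kind is necessary, but we do not know whether the second is. It is also open whether these guarantees can be achieved in polynomial time, or by prices and trading limits alone as in~\cite{ZCXD}, and whether $H_n$ can be replaced by $H_m$ in Theorem~\ref{thm:concave}.

\appendix

\section{Omitted Proofs in Section~\ref{sec:mech}}

\subsection{Proof of Lemma~\ref{lem:norm}}\label{app:norm}

The quantity $\|z\|_H$ is the maximum of $\sum_jz_{\pi(j)}/j$ over permutations $\pi$. This gives convexity, monotonicity and the stated range.

Let $\nu(t)=|\{j:z_j>t\}|$. With $H_0=0$, we have $\|z\|_H=\int_0^\infty H_{\nu(t)}\,dt$. Subtracting $y_i$ from $z$ lowers $\nu(t)$ by the number of goods $j$ with $z_j-y_{ij}\le t<z_j$. Each such good lowers the harmonic number by at least $1/\nu(t)$. Therefore
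\[
\|z\|_H-\|z-y_i\|_H\ge\sum_j\int_{z_j-y_{ij}}^{z_j}\frac{dt}{\nu(t)}\ge\sum_{j:\,z_j>0}\frac{y_{ij}}{z_j}\int_0^{z_j}\frac{dt}{\nu(t)},
\]
where the second step holds because $1/\nu(t)$ is nondecreasing on $[0,z_j)$. Summing over $i$, the right-hand side becomes
\[
\sum_j\int_0^{z_j}\frac{dt}{\nu(t)}=\int_0^{\|z\|_\infty}\frac{\nu(t)}{\nu(t)}\,dt=\|z\|_\infty.
\]

\subsection{Proof of Theorem~\ref{thm:concave}}\label{app:concave}

Choose the partition, the parameters, $L$, $Q$ and $K$ as before. Then maximize
\[
\sum_{i\in S}\big(v_i(\Gamma_i+Q\circ y_i)-c_i\big)-KH_{|S|}
\]
over sets $S\subseteq\cB$ and feasible $y$ with $y_i=0$ for $i\notin S$, breaking ties using only $Q$, $K$ and the buyers' reports. Buyer $i$ receives $\Gamma_i+Q\circ y_i$. She pays her VCG charge, which is the best objective value with $i\notin S$ minus the sum of all terms other than her own at the optimum. Set $s=1$ if $S\ne\emptyset$ and $s=0$ otherwise, and treat the sellers as in Algorithm~\ref{alg:main}.

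For the buyers this is a VCG mechanism, so it is truthful and individually rational. Since $s\in\{0,1\}$, a supplier's utility is still $s(t_i-c_i)$, and the argument for sellers in Lemma~\ref{lem:admissible} applies. A buyer outside $S$ pays $0$. Removing a buyer from $S$ shows that she pays at least $K(H_{|S|}-H_{|S|-1})=K/|S|$. So the revenue is at least $sK$, and the mechanism is profitable.

Compare the optimum with $S=\cB$ and $y_i=x_i^*$. Concavity and $v_i(0)=0$ give $v_i(\delta x_i^*)\ge\delta v_i(x_i^*)$, so
\[
\delta\sum_{i\in G}w_i\le\sum_{i\in\cB}v_i(x_i)+KH_n\le\Big(1+\frac{aH_n}{\delta}\Big)\mlw(x).
\]
This implies Lemma~\ref{lem:welfare} with $H_n$ in place of $H_m$. The rest of the proofs of Theorems~\ref{thm:general} and~\ref{thm:two} is unchanged.

\section{Omitted Proofs in Section~\ref{sec:lower}}

\subsection{Proof of Theorem~\ref{thm:subsidy}}\label{app:subsidy}

Use the market and the seller distribution of Section~\ref{sec:lower}. Give one buyer the known value $V=4R\mu$, and give all other buyers value $0$. By Lemma~\ref{lem:holdout},
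\[
V\le\E[\opt]\le V+2\mu\le6R\mu\qquad\text{and}\qquad \E[\mlw(x)]\le2\mu+V\,\E[s].
\]
The welfare guarantee gives $\E[\mlw(x)]\ge4\mu$, and hence $\E[s]\ge1/(2R)$. By individual rationality, the buyers pay at most $V\,\E[s]$ in expectation.

Since $k$ and $R$ are fixed, \eqref{eq:gap} shows that $V\le N/4$ for all large $m$. We may also assume $m\ge16R$. By Lemma~\ref{lem:holdout}, the expected deficit is at least
\[
\Big(\frac N2-V\Big)\E[s]-\frac Nm\ge\frac{N}{8R}-\frac Nm\ge\frac N{16R}\ge\frac{N}{96R^2\mu}\,\E[\opt].
\]
Applying~\eqref{eq:gap} once more completes the proof.

\end{document}
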